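# Universality of symmetric word equations over cones and their unsolvability on Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Symmetric word equations with positive definite coefficients are always solvable. Hillar and Johnson proved this for matrices, and Gowda and Sossa proved it for Euclidean Jordan algebras by applying degree theory to weakly homogeneous maps. We show that these equations are as general as fixed point problems. When the length of the word and the number of coefficients are unrestricted and fractional exponents are allowed, the symmetric words of degree $\gamma$ on a simple Euclidean Jordan algebra approximate, locally uniformly, exactly those continuous self-maps $f$ of the open cone that are homogeneous of degree $\gamma$ and for which $\det f(x)/(\det x)^\gamma$ is constant. A refinement with control at infinity shows that every nonempty finite set of points of the open cone having a common determinant is the exact solution set of a symmetric word equation. In particular, every positive number of solutions occurs for real $2\times2$ matrices, with integer exponents and several coefficient letters. We also prove that the existence theorem fails on every infinite dimensional real or complex Hilbert space: there is a symmetric word equation with integer exponents, four positive invertible coefficients, and the identity as its right side, which has no positive solution.

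**Key Words:** Word equation, Euclidean Jordan algebra, homogeneous map, weighted approximation, positive operator

**Mathematics Subject Classification:** 15A24, 17C20, 47A62, 90C33

## 1 Introduction

Our starting point is [4], where Gowda and Sossa solve nonlinear equations over cones by means of variational inequalities. Let $V$ be a Euclidean Jordan algebra with unit $e$ and symmetric cone $V_+$. Let $V_{++}$ be the interior of $V_+$ and $P_a$ the quadratic representation of $a$. Given coefficients $a_1,\dots,a_m\in V_{++}$ and exponents $r_1,\dots,r_m>0$, the map

$$W(x)=P_{x^{r_m}}P_{a_m}\cdots P_{x^{r_2}}P_{a_2}P_{x^{r_1}}(a_1)\qquad(x\in V_+)\tag{1}$$

is a *symmetric word* of degree $\gamma=2(r_1+\cdots+r_m)$. For matrices or operators, it reads

$$W(X)=X^{r_m}A_m\cdots A_2X^{r_1}A_1X^{r_1}A_2\cdots A_mX^{r_m}.$$

Hillar and Johnson [5] proved that the matrix equation $W(X)=Q$ has a positive definite solution whenever $Q$ is positive definite, and conjectured uniqueness for words in two letters. Lawson and Lim [7] proved uniqueness for integer exponents and degree at most five. Armstrong and Hillar [1] showed that the Brouwer degree is one in the real case, so that the number of solutions is generically odd. They also found $3\times3$ equations with several solutions, and left open the $2\times2$ case of the uniqueness conjecture (their Conjecture 1.3, which allows several coefficient letters). In [4, Theorem 9.4], existence was extended to all Euclidean Jordan algebras as an application of a theory of weakly homogeneous maps.

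These existence proofs are topological, and the one in [4] uses only a few qualitative properties of $W$. This raises two questions. Does the algebraic form of a word impose anything more on its solutions? Is finite dimensionality essential, or is it only a requirement of the method? We answer both by proving the following.

- If $V$ is simple, a continuous map $f:V_{++}\to V_{++}$ is a locally uniform limit of symmetric words of degree $\gamma$ if and only if, for some $\kappa>0$,
$$f(\lambda x)=\lambda^\gamma f(x)\quad\text{and}\quad\det f(x)=\kappa(\det x)^\gamma\qquad(\lambda>0,\ x\in V_{++}).\tag{2}$$

- If $V$ is simple, a nonempty finite subset of $V_{++}$ is the solution set of an equation $W(x)=e$ if and only if its elements have the same determinant.

- On every infinite dimensional real or complex Hilbert space, and for every sufficiently large integer $N$, there are positive invertible operators $A_1,\dots,A_4$ for which
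$$X^NA_4XA_3XA_2XA_1XA_2XA_3XA_4X^N=I\tag{3}$$
has no positive solution.

In the first two statements, $m$, the coefficients, and the exponents are all allowed to vary. Throughout, we work with independent coefficients, as in [1], [4], and [5, Theorem 7.1]. We do not restrict them to powers of one matrix.

The three results come from one observation. For a positive definite $2\times2$ matrix $X$, as $N\to\infty$,

$$\begin{bmatrix}1&0\\0&N\end{bmatrix}X^{1/N}\begin{bmatrix}1&0\\0&N\end{bmatrix}^{-1}\longrightarrow\begin{bmatrix}1&0\\(\log X)_{21}&1\end{bmatrix}.$$

Thus a piece of a word with negligible degree can read an entry of $\log X$. Such pieces can be combined to compute polynomials in $\log X$. Since their total degree is small, one outer power of $X$ keeps all solutions in a bounded set.

Some of the ideas have antecedents. The density statement is analogous to the theorem of Maurer and Rhodes [8] that every function on a finite nonabelian simple group is a word with constants. Computing polynomials by products of elementary matrices is familiar from Ben-Or and Cleve [2]. Lemma 2.3 below is a classical case of Bernstein's weighted approximation problem. The operator example is in the spirit of Kakutani's fixed point free map of the Hilbert ball [6], and uses the square integrability test known from rank one perturbations of multiplication operators. Finally, we recall an informal report, for which we can give no reference, of a $2\times2$ equation $XBX^{12}BX=Q$ with three solutions. We therefore claim no priority for the bare failure of uniqueness in size two.

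## 2 Preliminaries

We refer to [3] for Euclidean Jordan algebras. With $L_zy:=z\circ y$, we have

$$P_{\exp z}=\exp(2L_z),\qquad \exp(L_z)e=\exp z,\qquad\det(P_ax)=(\det a)^2\det x.$$

Hence every symmetric word satisfies (2), and the determinant identity holds on all of $V_+$. In particular, when $q\in V_{++}$, all solutions of $W(x)=q$ lie in $V_{++}$ and have the same determinant.

*In Sections 2 and 3, $V$ is simple and has rank $r\ge2$.* We put

$$E:=\{z\in V:\operatorname{tr}z=0\},\qquad\Sigma:=\{x\in V_{++}:\det x=1\}.$$

Then $\dim E\ge2$, and $\exp:E\to\Sigma$ is a diffeomorphism.

### 2.1 The group generated by quadratic representations

We use the following standard consequences of the classification of simple algebras [3, Chapter V].

The Lie algebra $\mathfrak g$ generated by $\{L_z:z\in E\}$ is a simple real Lie algebra. It is one of $\mathfrak{sl}(r,\mathbb R)$, $\mathfrak{sl}(r,\mathbb C)$, $\mathfrak{sl}(r,\mathbb H)$, $\mathfrak e_{6(-26)}$, or $\mathfrak{so}(1,n)$ with $n\ge2$. The corresponding connected subgroup $G$ of $GL(V)$ is generated by the one-parameter groups $\exp(tL_z)$, $z\in E$. So every element of $G$ is a finite product of operators $P_a$ with $a\in\Sigma$, and $G$ preserves $\Sigma$.

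The identity component $K$ of the automorphism group of $V$ is a compact subgroup of $G$. It acts irreducibly on $E$. The action is absolutely irreducible unless $V$ is the algebra $\mathcal S^2$ of real symmetric $2\times2$ matrices.

Fix a primitive idempotent $c$, with Peirce decomposition $V=V_1\oplus V_{1/2}\oplus V_0$. Let $\pi$ be the projection onto $V_{1/2}$, which is a nonzero subspace of $E$. By the Peirce multiplication rules,

$$L_z=T(\pi z)+L_{z-\pi z}+T^-(\pi z),\tag{4}$$

where the first term raises the Peirce index by $\frac12$, the second preserves it, and the third lowers it by $\frac12$. For $w\in V_{1/2}$, we have

$$T(w)=\tfrac12L_w+[L_c,L_w]\in\mathfrak g,\qquad T(w)^3=0,\qquad T(w)(e-c)=\tfrac12w.$$

The operators $T(w)$ commute with each other. Indeed, for $w,w'\in V_{1/2}$, the derivation $[L_w,L_{w'}]$ annihilates $c$ and so preserves the Peirce spaces. Its component $[T(w),T(w')]$, which raises the index by one, must therefore vanish.

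**Lemma 2.1.** *Every linear map from $E$ to $V_{1/2}$ is a finite sum $\sum t_i\,\pi k_i$ with $t_i>0$ and $k_i\in K$.*

*Proof.* The Haar average of $K$ on $E$ is zero. Hence $\sum s_ik_i=0$ on $E$ for finitely many $k_i\in K$ and $s_i>0$. Multiplying by $kk_1^{-1}$, we see that $-k$ belongs to the convex cone generated by $K|_E$, for every $k\in K$. This cone is therefore the linear span of $K|_E$.

If $V\ne\mathcal S^2$, the span is $\operatorname{End}(E)$ by Burnside's theorem, and the result follows. If $V=\mathcal S^2$, then $V_{1/2}$ is one dimensional, and the functionals $\pi k$ span the dual of $E$ by irreducibility. $\square$

### 2.2 Weighted convergence

Approximation on compact sets does not prevent new solutions from appearing far away, so we need a stronger notion. For a smooth scalar or operator valued function $g$ on $E$ and $n\ge1$, let

$$\|g\|_n:=\sup_{z\in E}\ e^{-|z|/n}\max_{0\le j\le n}\|D^jg(z)\|.$$

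These quantities increase with $n$. We call $g$ *tame* if all of them are finite. We write $g_k\rightrightarrows g$ if $g$ is tame and $\|g_k-g\|_n\to0$ for every $n$; the $g_k$ need not be tame. Since $\|gh\|_n\le2^n\|g\|_{2n}\|h\|_{2n}$, this convergence respects products.

**Lemma 2.2.** *Suppose entire functions $g_k$ on the complexification of $E$ converge locally uniformly to $g$. If $\|g_k(z)\|\le Ce^{|z|/(2n)}$ there, with $C$ independent of $k$, then $\|g_k-g\|_n\to0$.*

*Proof.* By Cauchy's estimates, the derivatives of order at most $n$ converge locally uniformly and obey a bound of the same form. Outside a large ball, the weight $e^{-|z|/n}$ makes them uniformly small. $\square$

**Lemma 2.3.** *For every $f\in C_c^\infty(E,\mathbb R)$, there are real polynomials $p_k$ with $p_k\rightrightarrows f$.*

*Proof.* Fix $n$, and let $\mathcal C$ be the closure of the complex polynomials in $\|\cdot\|_n$. Suppose $pe^{i\langle y,\cdot\rangle}\in\mathcal C$ for every polynomial $p$. If $|h|<1/n$, the Taylor series of $e^{i\langle h,\cdot\rangle}$, multiplied by $pe^{i\langle y,\cdot\rangle}$, converges in $\|\cdot\|_n$. So $y+h$ has the same property as $y$. Starting from $y=0$, we reach every $y\in E$.

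The Fourier inversion integral for $f$ converges in $\|\cdot\|_n$, and hence $f\in\mathcal C$. Now take real parts and a diagonal sequence. $\square$

## 3 Attainable maps

By a *product* we mean a map $\omega:E\to G$ of the form

$$\omega(z)=h_0\exp(2s_1L_z)h_1\cdots\exp(2s_pL_z)h_p\qquad(p\ge0,\ h_i\in G,\ s_i>0).$$

Its *weight* is $s_1+\cdots+s_p$. A tame map $g:E\to G$ is *attainable* if $\omega_k\rightrightarrows g$ for some products $\omega_k$ whose weights tend to zero. Constant maps are attainable. The class of attainable maps is closed under pointwise multiplication and, by a diagonal argument, under $G$-valued limits with respect to $\rightrightarrows$.

**Remark 1.** With $x=\exp z$, the approximating products can be taken in the *alternating form*

$$P_{x^{s_0}}P_{b_1}P_{x^{s_1}}\cdots P_{b_p}P_{x^{s_p}},\qquad b_i\in\Sigma,\quad s_i>0\text{ rational}.$$

To see this, factor each $h_i$ into quadratic representations, insert small powers of $x$ where needed, and perturb the exponents to rational values. A product of weight $s$ is bounded by $Ce^{bs|z|}$ on the complexification of $E$, where $b$ depends only on $V$, and $C$ only on the constant factors. So, for fixed $n$ and small weight, Lemma 2.2 shows that these changes can be made arbitrarily small in $\|\cdot\|_n$.

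**Proposition 3.1.** *For every $Y\in C_c^\infty(E,\mathfrak g)$, the map $z\mapsto\exp Y(z)$ is attainable.*

*Proof.* Fix a nonzero $w\in V_{1/2}$ and put $T_0:=T(w)$.

*Step 1: $\exp(\ell(z)T_0)$ is attainable for every linear functional $\ell$ on $E$.*

For $\varepsilon>0$, let $D_\varepsilon:=\exp\big(2\log(1/\varepsilon)L_{c-e/r}\big)\in G$. By (4),

$$Y_\varepsilon(z):=\varepsilon D_\varepsilon L_zD_\varepsilon^{-1}=T(\pi z)+\varepsilon L_{z-\pi z}+\varepsilon^2T^-(\pi z).$$

When $0<\varepsilon\le\sigma$, the operator

$$D_\sigma^{-1}Y_\varepsilon(z)D_\sigma=\sigma T(\pi z)+\varepsilon L_{z-\pi z}+(\varepsilon^2/\sigma)T^-(\pi z)$$

has norm at most $b\sigma|z|$, also for complex $z$, with $b$ independent of $\varepsilon$ and $\sigma$. Hence $\|\exp Y_\varepsilon(z)\|\le C_\sigma e^{b\sigma|z|}$. As $\sigma$ is arbitrary, Lemma 2.2 gives, for $t>0$ and $k\in K$,

$$\exp Y_\varepsilon(tkz)=D_\varepsilon k\exp(\varepsilon tL_z)k^{-1}D_\varepsilon^{-1}\rightrightarrows\exp T(t\pi kz)\qquad(\varepsilon\to0).$$

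The approximating map is a product of weight $\varepsilon t/2$, so the limit is attainable. Now apply Lemma 2.1 to $z\mapsto\ell(z)w$, and use the commutativity of the operators $T(\cdot)$.

*Step 2: $\exp(p(z)T_0)$ is attainable for every real polynomial $p$.*

By the Jacobson–Morozov theorem, there is a homomorphism $\varrho:SL(2,\mathbb R)\to G$, polynomial in the matrix entries, with

$$\varrho\begin{bmatrix}1&t\\0&1\end{bmatrix}=\exp(tT_0).$$

Let $\mathcal A$ be the set of polynomials $p$ for which both $\exp(pT_0)$ and $\exp(-pT_0)$ are attainable. It contains the affine functions and is closed under sums and negatives. Conjugation by images of diagonal matrices shows that it is closed under positive multiples. Thus $\mathcal A$ is a vector space.

For $p\in\mathcal A$, $\sigma=\pm1$, and $\Delta=\operatorname{diag}(\varepsilon^{-1/2},\varepsilon^{1/2})$, we have

$$\Delta\begin{bmatrix}1&p\\0&1\end{bmatrix}\begin{bmatrix}1&0\\\sigma\varepsilon&1\end{bmatrix}\begin{bmatrix}1&-p\\0&1\end{bmatrix}\Delta^{-1}=\begin{bmatrix}1+\sigma\varepsilon p&-\sigma p^2\\\sigma\varepsilon^2&1-\sigma\varepsilon p\end{bmatrix}.$$

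The image of this matrix under $\varrho$ is attainable. It is a polynomial in $z$ of bounded degree, and as $\varepsilon\to0$ its coefficients converge to those of $\exp(-\sigma p^2T_0)$. Hence $p^2\in\mathcal A$. By polarization, $\mathcal A$ is an algebra, so it contains every polynomial.

*Step 3: conclusion.*

Since $\exp(fT_0)=I+fT_0+\frac12f^2T_0^2$, Lemma 2.3 shows that $\exp(fT_0)$ is attainable for every $f\in C_c^\infty(E,\mathbb R)$. The same holds for every $G$-conjugate of $T_0$. These conjugates span a nonzero ideal of $\mathfrak g$, so they include a basis $T_1,\dots,T_d$ of $\mathfrak g$.

The map $(t_1,\dots,t_d)\mapsto\prod_i\exp(t_iT_i)$ provides coordinates near the identity of $G$. Consequently, for a large integer $n$,

$$\exp(Y(z)/n)=\prod_{i=1}^d\exp(f_i(z)T_i)\qquad\text{with }f_i\in C_c^\infty(E,\mathbb R).$$

This map is attainable, and so is its $n$th power. $\square$

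## 4 The main result

A word with coefficients in $\Sigma$ maps $\Sigma$ into itself. The next theorem approximates maps of $\Sigma$ by such words, with exact interpolation and with control of all solutions.

**Theorem 4.1.** *Let $V$ be simple of rank at least two, and let $\gamma>0$. Let $f:\Sigma\to\Sigma$ be smooth, with $f(x)=x^\gamma$ outside a compact set. Fix a finite set $S\subset\Sigma$ and an integer $d\ge0$. Then there are symmetric words $W_k$ of degree $\gamma$, with coefficients in $\Sigma$, such that:*

*(a) $W_k\to f$, with all derivatives, uniformly on compact subsets of $\Sigma$;*

*(b) $W_k|_\Sigma$ and $f$ have the same $d$-jet at each point of $S$;*

*(c) for every compact $\mathcal Q\subset\Sigma$, the sets $W_k^{-1}(\mathcal Q)$ lie in one compact subset of $\Sigma$.*

*If $\gamma$ is rational, the exponents can be taken rational.*

*Proof.* Write

$$f(\exp z)=\exp(\gamma L_z)\,g(z)e,\qquad g(z):=\exp L_{\psi(z)},$$

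where $\psi(z):=\log\big(\exp(-\gamma L_z)f(\exp z)\big)$. Then $\psi\in C_c^\infty(E,E)$. Let $\Gamma$ be the group generated, under pointwise multiplication, by the maps $\exp Y$ with $Y\in C_c^\infty(E,\mathfrak g)$. It contains $g$, and all its elements are attainable by Proposition 3.1.

We first introduce parameters that will give (b). Let $\mathcal J$ be the finite dimensional Lie algebra of $d$-jets, on the set $\log S$, of maps from $E$ to $\mathfrak g$. Consider the span in $\mathcal J$ of the jets of

$$z\mapsto h(z)L_yh(z)^{-1}\qquad(h\in\Gamma,\ y\in E).$$

It is invariant under conjugation by $\Gamma$, so by differentiation it is an ideal of $\mathcal J$. It contains the constants $L_y$, and hence all constants, because $\mathfrak g$ is simple. It then contains $[\varphi A,B]=\varphi[A,B]$ for every scalar function $\varphi$ and all $A,B\in\mathfrak g$. Therefore it is all of $\mathcal J$.

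Choose a spanning family $h_jL_{y_j}h_j^{-1}$, $1\le j\le M$. For $t\in\mathbb R^M$, define

$$f_t(\exp z):=\exp(\gamma L_z)\Big(\prod_{j=1}^Mh_j(z)\exp(t_jL_{y_j})h_j(z)^{-1}\Big)g(z)e.\tag{5}$$

Let $J(t)$ be the $d$-jet of $f_t$ on $S$, regarded as a point of the manifold of jets of maps from $\Sigma$ to $\Sigma$. Every smooth vector field tangent to $\Sigma$ along $z\mapsto g(z)e$ has the form

$$g(z)v(z)=\big(g(z)L_{v(z)}g(z)^{-1}\big)\,g(z)e,\qquad v(z)\in E.$$

Together with the spanning property, this shows that $J$ is a submersion at $t=0$.

In (5), replace $h_j$, $h_j^{-1}$, and $g$ by their $k$th approximating products, in the alternating form of Remark 1. Replace the leftmost $\gamma$ by $\gamma_k$, defined as $\gamma$ minus twice the total weight of these products. Then $\gamma_k\to\gamma$. For large $k$, after merging adjacent powers of $x$, we obtain a symmetric word $W_{k,t}$ of degree $\gamma$. Its exponents are rational if $\gamma$ is, and $t$ enters only through the coefficients $\exp(t_jy_j/2)\in\Sigma$.

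The jet $J_k(t)$ of $W_{k,t}$ on $S$ converges to $J(t)$ in $C^1$ near $t=0$. Restrict $t$ to a subspace on which $DJ(0)$ is an isomorphism. The inverse function theorem gives, for large $k$, points $t^k\to0$ with $J_k(t^k)=J(0)$. Put $W_k:=W_{k,t^k}$. Then (b) holds, and

$$W_k(\exp z)=\exp(\gamma_kL_z)\,\omega_k(z)e\qquad\text{with }\omega_k\rightrightarrows g.$$

This gives (a).

To prove (c), choose $\beta>0$ so that the largest eigenvalue satisfies $\lambda_{\max}(z)\ge\beta|z|$ on $E$. Choose $\delta>0$ with $(r-1)\delta<\beta\gamma/4$. After discarding finitely many $k$, we have $\gamma_k\ge\gamma/2$ and

$$\lambda_{\max}(\omega_k(z)e)\le Ce^{\delta|z|}\qquad(z\in E),$$

with $C$ independent of $k$. Since $\omega_k(z)e$ has determinant one, its smallest eigenvalue is at least $(Ce^{\delta|z|})^{1-r}$. Quadratic representations preserve order, so

$$W_k(\exp z)\ge(Ce^{\delta|z|})^{1-r}\exp(\gamma_kz).$$

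Hence

$$\lambda_{\max}\big(W_k(\exp z)\big)\ge C^{1-r}e^{\beta\gamma|z|/4}.$$

This bounds $|z|$, uniformly in $k$, when $W_k(\exp z)\in\mathcal Q$. By the determinant identity, $W_k^{-1}(\mathcal Q)$ has no points outside $\Sigma$. $\square$

**Corollary 4.2.** *Let $V$ be simple and $\gamma>0$. A continuous map $f:V_{++}\to V_{++}$ is a locally uniform limit of symmetric words of degree $\gamma$ if and only if it satisfies (2) for some $\kappa>0$.*

*Proof.* The conditions in (2) pass to limits, with $\kappa=\det f(e)$.

The converse is trivial in rank one. In higher rank we may assume $\kappa=1$, since a positive multiple of a word is a word. Then $f$ maps $\Sigma$ into $\Sigma$. On any ball of $E$, the map $z\mapsto\log f(\exp z)-\gamma z$ is a uniform limit of smooth compactly supported maps. By Theorem 4.1(a) and a diagonal argument, some words of degree $\gamma$ converge to $f$ locally uniformly on $\Sigma$. Homogeneity extends the convergence to $V_{++}$. $\square$

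**Remark 2.** The proof of Theorem 4.1 does not use degree theory, and it turns the existence theorem of [5] back into Brouwer's theorem. Given $F\in C_c^\infty(E,E)$, put $f(\exp z)=\exp(z-F(z))$. By (c), solutions of $W_k(x)=e$ have an accumulation point. By (a), its logarithm is a fixed point of $F$. Brouwer's theorem follows by extension and smoothing.

## 5 Prescribing the solution set

We call a solution $x\in V_{++}$ of $W(x)=q$ *nondegenerate* if $DW(x)$ is invertible.

**Theorem 5.1.** *Let $V$ be simple, and let $S$ be a nonempty finite subset of $V_{++}$. The following are equivalent:*

*(a) All elements of $S$ have the same determinant.*

*(b) There is a symmetric word $W$ with rational exponents such that $S=\{x\in V_+:W(x)=e\}$.*

*If these conditions hold and $|S|$ is odd, then $W$ can be chosen so that all solutions are nondegenerate.*

*Proof.* We saw in Section 2 that (b) implies (a). Assume (a). The rank one case is trivial. Otherwise, by homogeneity and rescaling of $a_1$, we may assume $S\subset\Sigma$.

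Use linear coordinates $(u,u')\in\mathbb R\times\mathbb R^{\dim E-1}$ on $E$. Since $\dim E\ge2$, there is a diffeomorphism $\chi$ of $E$, equal to the identity outside a compact set, that carries $\log S$ to a set $\{(u_i,0)\}$.

Choose a smooth $h:\mathbb R\to\mathbb R$, with $h(u)=u$ for large $|u|$, whose zeros are exactly the $u_i$. We take all these zeros simple, except for one zero of order two when $|S|$ is even. Let $\zeta(u')$ be a smooth compactly supported function equal to one near the origin. Put

$$\phi(u,u'):=\big(u+\zeta(u')(h(u)-u),\ u'\big),\qquad f(\exp z):=\exp\phi(\chi(z)).$$

Then $f(x)=x$ outside a compact set, and $f^{-1}(e)=S$. Moreover, for each closed ball $\mathcal B\subset E$, there is $\beta>0$ with

$$|f(\exp z)-e|\ge\beta\operatorname{dist}(z,\log S)^2\qquad(z\in\mathcal B).$$

Apply Theorem 4.1 with $\gamma=d=1$. By part (c), we can choose $\mathcal B$ to contain the logarithms of all solutions of all the equations $W_k(x)=e$. By parts (a) and (b) and Taylor's theorem,

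$$|W_k(\exp z)-f(\exp z)|\le\varepsilon_k\operatorname{dist}(z,\log S)^2\qquad(z\in\mathcal B),$$

where $\varepsilon_k\to0$. Once $\varepsilon_k<\beta$, the solution set of $W_k(x)=e$ is exactly $S$.

If $|S|$ is odd, the derivative of $f$ is invertible at each point of $S$, and hence so is that of $W_k|_\Sigma$. By homogeneity, $DW_k$ is invertible on $V$ at these points. $\square$

**Corollary 5.2.** *Let $V$ be a Euclidean Jordan algebra that is not associative, for example $\mathcal S^2$. For every integer $p\ge1$, some symmetric word equation $W(x)=e$ with positive integer exponents has exactly $p$ solutions in $V_+$. For odd $p$, they can all be taken nondegenerate.*

*Proof.* The algebra has a simple ideal of rank at least two. Apply Theorem 5.1 there to $p$ points of determinant one. On the complementary ideal, let every coefficient be the unit, so that the equation on that ideal has one solution. Finally, substitute $x=y^n$, where $n$ is a common denominator of the exponents. This substitution is a diffeomorphism of $V_{++}$. $\square$

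In an associative algebra, word equations split into scalar equations. Thus all symmetric word equations over $V$ are uniquely solvable if and only if $V$ is associative. In particular, Conjecture 1.3 of [1] fails for $2\times2$ matrices. Also, parity is the only restriction on the number of solutions at a regular value.

**Remark 3.** By [4, Propositions 8.1 and 9.3], the equation $W(x)=e$ is equivalent to the complementarity problem

$$x\in V_+,\qquad W(x)-e\in V_+,\qquad\langle x,W(x)-e\rangle=0.$$

So Theorem 5.1 also describes the finite solution sets of these problems.

## 6 Unsolvability on Hilbert space

Remark 2 suggests that existence should fail in infinite dimensions, where Brouwer's theorem fails. Approximation alone does not prove this, because a small perturbation can give a fixed point to a fixed point free map. We use an obstruction that survives errors which are small in a Lipschitz norm, and we show that the errors made by a particular word are of this kind.

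**Theorem 6.1.** *There is an integer $N_0$ with the following property. Let $H$ be an infinite dimensional Hilbert space over $\mathbb F=\mathbb R$ or $\mathbb C$, and let $N\ge N_0$ be an integer. Then there are positive invertible operators $A_1,\dots,A_4\in B(H)$ such that (3) has no positive solution $X\in B(H)$.*

### 6.1 The coefficients

Let $\mathbb D:=\{t\in\mathbb F:|t|\le1\}$, with the measure

$$d\mu=10^{-5}(1-|t|)^2\,dt,$$

where $dt$ is length or area. We identify

$$H=\mathbb Fe_0\oplus H_1,\qquad H_1=L^2(\mu\otimes\nu;\mathbb F^2),$$

where $e_0$ is a unit vector. The probability measure $\nu$ serves only to give $H$ the required dimension, and we suppress its variable. Matrix functions of $t$ act on $H_1$ by multiplication. Put

$$A(t):=\begin{bmatrix}1&-\bar t/2\\-t/2&1\end{bmatrix},\qquad M:=\begin{bmatrix}2&40\\0&3\end{bmatrix},\qquad\eta(t):=\begin{bmatrix}0\\1\end{bmatrix}.$$

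The eigenvalues of $A(t)$ lie in $[\frac12,\frac32]$. With $\Lambda=\operatorname{diag}(1,2)$ and a real invertible matrix $S$, we have

$$M-I=S\Lambda S^{-1}=(SS^T)(S^{-T}\Lambda S^{-1}).$$

After rescaling the two positive definite factors, we get $M-I=B(I+C)$ with $B$ and $C$ positive definite. Let $R_1:=A$, $R_2:=AB$, and $R_3:=ABC$. Then

$$R(t):=R_1+R_2+R_3=A(t)M=\begin{bmatrix}2&40-\frac32\bar t\\-t&3-20t\end{bmatrix}.\tag{6}$$

Note that $\|R(t)\|\le50$ on $\mathbb D$.

For $v\in H_1$, let $U(v):=I+ve_0^*$, so that $U(v)U(v')=U(v+v')$. Put $G_j:=1\oplus NR_j$, and define

$$A_4:=1\oplus NA,\quad A_3:=1\oplus B,\quad A_2:=1\oplus C,\quad A_1:=G_3^{-1}U(\eta)U(\eta)^*(G_3^{-1})^*.$$

These four operators are positive and invertible.

### 6.2 Proof of Theorem 6.1

Suppose $X$ is a positive solution of (3). The equation shows that $X$ is invertible, so $X=\exp(Z/N)$ with $Z$ self-adjoint. Below, all implied constants are independent of $N$, $\nu$, and the solution, and $N$ is assumed large.

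Since $G_1=A_4$, $G_2=A_4A_3$, and $G_3=A_4A_3A_2$, equation (3) is equivalent to

$$\exp(-2Z)=\Phi_N(Z).\tag{7}$$

Here, for any operator $S$,

$$\Phi_N(S):=\Theta_1\Theta_2\Theta_3\,U(\eta)U(\eta)^*\,\Theta_3'\Theta_2'\Theta_1',$$

$$\Theta_j:=\exp\big(G_jSG_j^{-1}/N\big),\qquad\Theta_j':=\exp\big((G_j^*)^{-1}SG_j^*/N\big).$$

*Step 1: $\|Z\|=O(1)$.*

We have $\|G_j\|\,\|G_j^{-1}\|\le bN$ for a constant $b$. At $S=Z$, we have $\Theta_j'=\Theta_j^*$ and

$$\|\Theta_j^{\pm1}\|\le1+bN\big(e^{\|Z\|/N}-1\big)\le(1+b\|Z\|)\,e^{\|Z\|/N}.$$

Taking norms in (7) and in its inverse gives

$$e^{2\|Z\|}\le O(1)\,(1+b\|Z\|)^6e^{6\|Z\|/N}.$$

For $N\ge6$, this bounds $\|Z\|$.

Now write

$$Z=\begin{bmatrix}s&\xi^*\\\xi&Y_0\end{bmatrix},\qquad v:=R\xi+\eta,\qquad\Phi:=U(v)U(v)^*.$$

If $v\ne0$, the operator $\Phi$ is the identity on the orthogonal complement of $\{e_0,v\}$. In the basis $e_0,\ v/\|v\|$, it acts by

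$$\begin{bmatrix}1&\|v\|\\\|v\|&1+\|v\|^2\end{bmatrix}.$$

This matrix has eigenvalues $e^{\pm\tau}$, where $2\cosh\tau=2+\|v\|^2$. Its logarithm is $(\tau/\sinh\tau)(\Phi-\cosh\tau\,I)$. Hence, with $\Pi$ denoting the projection onto $H_1$,

$$\Pi(\log\Phi)e_0=\theta v,\qquad\text{where }\ \frac{2}{2+\|v\|^2}\le\theta:=\frac{\tau}{\sinh\tau}\le1.\tag{8}$$

If $v=0$, we put $\theta=1$. By Step 1, $\theta$ is bounded below by a positive constant.

*Step 2: there are Lipschitz functions $F:\mathbb D\to\mathbb F^{2\times2}$ and $h:\mathbb D\to\mathbb F^2$ with*

$$2\xi+\theta(R\xi+\eta)=F\xi+h,\qquad\|F\|_{\rm Lip}+\|h\|_{\rm Lip}=O(1/N).\tag{9}$$

Here $\|\cdot\|_{\rm Lip}$ is the supremum norm plus the Lipschitz constant. No regularity of $\xi$ is assumed.

Let $\mathcal N$ be the space of vectors $\alpha e_0+F\xi+h$, where $\alpha\in\mathbb F$ and $F,h$ are Lipschitz. Give it the norm

$$\inf\big(|\alpha|+\|F\|_{\rm Lip}+\|h\|_{\rm Lip}\big),$$

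the infimum being over all such representations. It is a Banach space, and its inclusion in $H$ has norm $O(1)$.

Let $\mathfrak B$ be the Banach algebra of operators in $B(H)$ that restrict to bounded operators on $\mathcal N$. Its norm is the larger of the two operator norms. It contains the following, each with norm $O(1)$:

- the projection $\Pi$, and multiplication on $H_1$ by any fixed Lipschitz matrix function;
- every operator that maps $H$ into $\mathcal N$ with norm $O(1)$, in particular $yw^*$ when $\|y\|_{\mathcal N}$ and $\|w\|_H$ are $O(1)$.

Let $\mathfrak A$ denote either $B(H)$ or $\mathfrak B$. Keep $s$ and $\xi$ fixed. For $Y\in\Pi\mathfrak A\Pi$, let $S_Y$ be obtained from $Z$ by replacing $Y_0$ with $Y$. Then

$$\frac{G_jS_YG_j^{-1}}N=\begin{bmatrix}s/N&\xi^*R_j^{-1}/N^2\\R_j\xi&R_jYR_j^{-1}/N\end{bmatrix}.$$

For $Y$ in a ball of fixed radius in $\mathfrak A$, this equals $(R_j\xi)e_0^*$ plus a term whose norm and Lipschitz constant in $Y$ are $O(1/N)$. The same holds for the exponent of $\Theta_j'$, with leading term $e_0(R_j\xi)^*$. The exponential is Lipschitz on bounded subsets of a Banach algebra, and $\exp((R_j\xi)e_0^*)=U(R_j\xi)$. Therefore, on such a ball, $\Phi_N(S_Y)-\Phi$ has norm and Lipschitz constant $O(1/N)$ in $\mathfrak A$.

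Next, consider the formula

$$\log T=\int_0^1(T-I)\big(I+\lambda(T-I)\big)^{-1}d\lambda,\tag{10}$$

which gives the usual logarithm when $T$ is positive and invertible. At $T=\Phi$, the inverses $J_\lambda:=(I+\lambda(\Phi-I))^{-1}$ have norm $O(1)$ in $B(H)$. They also have norm $O(1)$ in $\mathfrak B$, because

$$J_\lambda=I-\lambda(\Phi-I)J_\lambda,$$

and $\Phi-I=ve_0^*+e_0v^*+vv^*$ maps $H$ into $\mathcal N$ with norm $O(1)$. By the Neumann series, (10) defines a map with Lipschitz constant $O(1)$ on a ball of fixed radius about $\Phi$, in both algebras. Consequently,

$$-\tfrac12\log\Phi_N(S_Y)=Z_0+\Psi(Y),\qquad Z_0:=-\tfrac12\log\Phi.$$

Here $\|Z_0\|_{\mathfrak B}=O(1)$, and on each ball of fixed radius, $\Psi$ has norm and Lipschitz constant $O(1/N)$ in $\mathfrak A$.

Choose a constant $\rho$ larger than our bounds for $\|Z\|$ and $\|\Pi Z_0\Pi\|_{\mathfrak B}+1$. For large $N$, the map

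$$Y\mapsto\Pi\big(Z_0+\Psi(Y)\big)\Pi$$

is a contraction of the closed ball of radius $\rho$ in $\Pi\mathfrak A\Pi$, for both choices of $\mathfrak A$. By (7), its unique fixed point in the ball of $B(H)$ is $Y_0$. Its fixed point in the ball of $\mathfrak B$ also lies in the ball of $B(H)$, so the two coincide. Thus $\|Y_0\|_{\mathfrak B}\le\rho$, and

$$\|Z-Z_0\|_{\mathfrak B}=\|\Psi(Y_0)\|_{\mathfrak B}=O(1/N).$$

By (8), $2\Pi(Z-Z_0)e_0=2\xi+\theta v$. This vector has norm $O(1/N)$ in $\mathcal N$, which is (9).

*Step 3: equation (9) is impossible.*

Put $D(t):=2I+\theta R(t)-F(t)$ and $a(t):=\det D(t)$. By (9), almost everywhere,

$$a(t)\xi(t)=y(t),\qquad y(t):=\operatorname{adj}D(t)\,\big(h(t)-\theta\eta\big).\tag{11}$$

From (6), up to errors of Lipschitz norm $O(1/N)$,

$$a(t)=4+10\theta+6\theta^2-40\theta t-\tfrac32\theta^2|t|^2,\qquad y(t)=\theta\begin{bmatrix}\theta(40-\frac32\bar t)\\-2-2\theta\end{bmatrix}.\tag{12}$$

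Since $\theta$ is bounded away from zero, for large $N$ we have

$$\theta\le|y(t)|\le50\theta,\qquad\text{and}\quad a(t)+40\theta t\ \text{ has Lipschitz constant at most }20\theta.\tag{13}$$

Suppose $a(t_0)=0$ for some $|t_0|<1$. Then $|a(t)|\le60\theta|t-t_0|$, so (11) gives $|\xi(t)|\ge1/(60|t-t_0|)$ almost everywhere. This is not square integrable near $t_0$, on the line or in the plane, contrary to $\xi\in H_1$. Hence $a$ has no zero in the interior of $\mathbb D$.

We deduce that

$$|a(t)|\ge20\theta(1-|t|)\qquad(t\in\mathbb D).\tag{14}$$

Indeed, if (14) failed at $t$, the closed ball about $t$ of radius $|a(t)|/(20\theta)$ would lie in the interior of $\mathbb D$. By (13), the map $u\mapsto u+a(u)/(40\theta)$ has Lipschitz constant at most $\frac12$, and it would send that ball into itself. Its fixed point would be a zero of $a$.

By (11), (13), and (14), we have $|\xi(t)|\le\frac52(1-|t|)^{-1}$ almost everywhere. Hence $|v(t)|\le126\,(1-|t|)^{-1}$, and

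$$\|v\|^2\le126^2\cdot10^{-5}\cdot\pi<1.$$

Now (8) gives $\frac23\le\theta\le1$. On this interval, $|4-10\theta+\frac{45}8\theta^2|<\frac12$. So (12) gives $|a(\frac12)|<1$ for large $N$. But (14) gives $|a(\frac12)|\ge10\theta>6$. This contradiction completes the proof. $\square$

**Remark 4.** If $\mu$ and $\nu$ are replaced by finitely supported measures, then (3) is a matrix equation, and it has a solution by [5]. The argument breaks at one point only: a zero of $a$ may now lie between the atoms of $\mu$.

**Concluding Remarks.** On a simple Euclidean Jordan algebra, homogeneity and the determinant identity are the only constraints on limits of symmetric words. A common determinant is the only constraint on their nonempty finite solution sets in the open cone. For operators on a real or complex Hilbert space, all symmetric word equations with positive invertible data are solvable if and only if the space is finite dimensional. Our constructions use independent coefficients, and we do not know which of these conclusions persist when all coefficients are powers of one element. Our operator example has $m=4$ in (1). It does not decide the cases $m=2,3$, or solvability within a given factor of type II or III.

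## References

[1] S.N. Armstrong and C.J. Hillar, Solvability of symmetric word equations in positive definite letters, *J. London Math. Soc.*, 76 (2007) 777–796.

[2] M. Ben-Or and R. Cleve, Computing algebraic formulas using a constant number of registers, *SIAM J. Comput.*, 21 (1992) 54–58.

[3] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, Oxford, 1994.

[4] M.S. Gowda and D. Sossa, Weakly homogeneous variational inequalities and solvability of nonlinear equations over cones, *Math. Program.*, 177 (2019) 149–171.

[5] C.J. Hillar and C.R. Johnson, Symmetric word equations in two positive definite letters, *Proc. Amer. Math. Soc.*, 132 (2004) 945–953.

[6] S. Kakutani, Topological properties of the unit sphere of a Hilbert space, *Proc. Imp. Acad. Tokyo*, 19 (1943) 269–271.

[7] J. Lawson and Y. Lim, Solving symmetric matrix word equations via symmetric space machinery, *Linear Algebra Appl.*, 414 (2006) 560–569.

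[8] W.D. Maurer and J.L. Rhodes, A property of finite simple non-abelian groups, *Proc. Amer. Math. Soc.*, 16 (1965) 552–554.
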